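\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dist}{\operatorname{dist}}

\title[Convergence of the Exterior Point Method]{A Short Convergence Proof for the Exterior Point Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of R.~Polyak's theorem that the exterior point method (EPM) for convex optimization converges for every fixed center and every fixed positive scaling parameter.

The primal averages are shown to be asymptotically feasible before anything is known about optimality. Weak duality then gives primal and dual optimality together. No proximal method, divergence or strong duality theorem is needed.

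We also reprove the Q-linear rate under the second order sufficient optimality condition, by one application of the ordinary inverse function theorem.
\end{abstract}
\maketitle

\section{Introduction}

Distance functions entered constrained optimization with P.~Huard's method of centers \cite{Huard}, and soon became part of the barrier theory of A.~Fiacco and G.~McCormick \cite{FM}. They are singular at the solution. R.~Polyak removed such singularities by shifting the barrier and weighting its terms with Lagrange multipliers. This led to the modified barrier function (MBF) \cite{P92}, the modified interior distance function \cite{P97}, and the exterior distance function (EDF) with its exterior point method (EPM) \cite{EDF}.

The main result of \cite{EDF}, Theorem 6.1, says that the EPM converges with any fixed center and scaling parameter, provided the solution set is nonempty and bounded and the Slater condition holds. Theorem 7.1 there adds a Q-linear rate under second order conditions.

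The proof of the first theorem has three layers. The Legendre transform identifies the EPM with a dual proximal method. The Kullback--Leibler divergence to an optimal multiplier, whose existence comes from duality theory, then serves as a Lyapunov function and gives dual optimality. Finally, primal ergodic convergence is obtained by a separate argument, for which the reader is referred to \cite[Theorem 8]{P16}.

The closest earlier results concern the MBF method, of which the EPM with a fixed center is an instance. They are due to D.~Jensen and Polyak \cite{JP} and to Polyak and M.~Teboulle \cite{PT}; see also \cite{IST}. The survey \cite{P16} describes the dual proximal method as the key tool of that theory too. Our detailed comparison is with \cite{EDF}; for the older proofs we rely on this description and on recollection.

In this paper we show that the first two layers can be dropped. Asymptotic feasibility of the primal averages requires only that the multipliers be bounded. A limit point of the averages is therefore feasible, and its objective value is at most the limit of the dual values. By weak duality both values are optimal. Thus the averaging step, which the ergodic statement needs in any case, also proves convergence in value and strong duality.

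The individual estimates are not new. The ascent inequality \eqref{ascent} and its use for complementarity are in \cite{EDF}. Applying the arithmetic--geometric mean inequality to the multiplier updates is a device of the MBF literature \cite{JP,P16}. Primal averages are also used in \cite{TB,IST,PT}, and bounded multipliers control their infeasibility in the subgradient analysis of \cite{NO}. Our contribution is to show that these estimates suffice for the whole theorem, together with a short argument for its Hausdorff distance statement.

For the rate we clear the denominators in the multiplier update. The result is a perturbed complementarity equation, familiar from primal-dual shifted barrier methods \cite{GKR}. In the variables that D.~Bertsekas \cite{B} uses for the augmented Lagrangian, it is a regular perturbation of the optimality system of \cite{FM}. This replaces the estimates of inverse Jacobians, the differentiated identities and the integral formula used in \cite{EDF}.

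\section{Problem formulation and basic assumptions}

Let $f,c_1,\dots,c_m\in C^1(\R^n)$, with $f$ convex and every $c_i$ concave, and put $c=(c_1,\dots,c_m)$. The problem is
\begin{equation}\label{P}
\min\{f(x): x\in\Omega\},\qquad \Omega=\{x: c_i(x)\ge0,\ i=1,\dots,m\}.
\end{equation}
The assumptions are those of \cite{EDF}:
\begin{enumerate}
\item[A.] The set $X^*$ of solutions of \eqref{P} is nonempty and bounded.
\item[B.] At some point all the $c_i$ are positive.
\end{enumerate}
Throughout, $x^*$ is a point of $X^*$, $(\cdot,\cdot)$ is the scalar product and $\|\cdot\|$ is the maximum norm. The Hausdorff distance is
$$d_H(X,Y)=\max\Big\{\sup_{u\in X}\dist(u,Y),\ \sup_{v\in Y}\dist(v,X)\Big\}.$$
Convergence in $d_H$ does not depend on the choice of norm.

\section{Exterior Distance Function}

Fix $k>0$ and a center $y\in\operatorname{int}\Omega$ with $f(y)>f(x^*)$. This inequality is implicit in \cite{EDF}, since otherwise the logarithm below is finite nowhere on $\Omega$. As $y$ never changes, we omit it from the notation. With the convention $\ln t=-\infty$ for $t\le0$, let
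$$F(x)=-\ln\big(f(y)-f(x)\big),\qquad F^*=F(x^*).$$
The function $F$ is convex and lower semicontinuous, and its set of minimizers on $\Omega$ is $X^*$. The Lagrangian and the dual function are
$$L(x,\la)=F(x)-(\la,c(x)),\qquad d(\la)=\inf_x L(x,\la)\quad(\la\in\R^m_+).$$
As an infimum of affine functions, $d$ is concave and upper semicontinuous. It may take the value $-\infty$. Let $L^*$ be its set of maximizers. From duality theory we use only the evident inequalities
\begin{equation}\label{weak}
d(\la)\le L(x^*,\la)\le F^*,\qquad \la\in\R^m_+.
\end{equation}

The EDF is
$$\cL(x,\la,k)=F(x)-k^{-1}\sum_{i=1}^m\la_i\ln\big(1+kc_i(x)\big)$$
on the open convex set
$$Q=\{x: f(x)<f(y),\ 1+kc_i(x)>0,\ i=1,\dots,m\},$$
and is $+\infty$ elsewhere. Note that $x^*\in Q$.

\begin{lemma}\label{exist}
The set $Q$ is bounded, and $\cL(\cdot,\la,k)$ has a minimizer in $Q$ for every $\la\in\R^m_{++}$.
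\end{lemma}

\begin{proof}
Suppose $z_j\in Q$ and $\|z_j\|\to\infty$. Given $R>0$, put $\theta_j=R/\|z_j-x^*\|$ and $p_j=x^*+\theta_j(z_j-x^*)$. For large $j$,
$$f(p_j)\le(1-\theta_j)f(x^*)+\theta_jf(y),\qquad c_i(p_j)\ge-\theta_j/k.$$
So a limit point of $\{p_j\}$ lies in $X^*$, at distance $R$ from $x^*$. Since $R$ is arbitrary, this contradicts A. The function $\cL(\cdot,\la,k)$ is lower semicontinuous and is finite exactly on the bounded set $Q$, so it attains its minimum there.
\end{proof}

\section{Exterior Point Method}

Take any $\la_0\in\R^m_{++}$. For $s=1,2,\dots$ the EPM chooses a minimizer $x_s\in Q$ of $\cL(\cdot,\la_{s-1},k)$ and defines $\la_s\in\R^m_{++}$ by
\begin{equation}\label{update}
\la_{i,s}\big(1+kc_i(x_s)\big)=\la_{i,s-1},\qquad i=1,\dots,m.
\end{equation}
Then $\nabla_xL(x_s,\la_s)=\nabla_x\cL(x_s,\la_{s-1},k)=0$, so $x_s$ minimizes the convex function $L(\cdot,\la_s)$. Writing $d_s=d(\la_s)$, we have
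\begin{equation}\label{value}
d_s=F(x_s)-(\la_s,c(x_s)),\qquad s\ge1.
\end{equation}

As in \cite{EDF}, put
$$\Lambda_s=\{\la\in\R^m_+: d(\la)\ge d_s\},\qquad \partial\Lambda_s=\{\la\in\R^m_+: d(\la)=d_s\}.$$
The sets $\Lambda_s$ are closed and convex. A short move from $x^*$ towards the point in B gives a point $z$ with $F(z)<\infty$ and all $c_i(z)>0$. Every $\la\in\Lambda_1$ satisfies $(\la,c(z))\le F(z)-d_1$. Hence $\Lambda_1$ is compact, and there is $M$ such that
\begin{equation}\label{M}
\sum_{i=1}^m\la_i\le M\qquad\text{for all }\la\in\Lambda_1.
\end{equation}

\section{Convergence of the EPM}

The following is Theorem 6.1 of \cite{EDF}.

\begin{theorem}\label{main}
Assume A and B. For any center $y$, any $k>0$ and any $\la_0\in\R^m_{++}$:
\begin{enumerate}
\item[1)] for each $s\ge1$ we have $d_s>d_{s-1}$, unless $\la_s=\la_{s-1}\in L^*$ and $x_s\in X^*$;
\item[2)] $\lim d_s=\lim F(x_s)=F^*=\max d$;
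\item[3)] $\lim d_H(\partial\Lambda_s,L^*)=0$;
\item[4)] there are indices $s_1<s_2<\cdots$ such that
$$\bar x_l=(s_{l+1}-s_l)^{-1}\sum_{s=s_l}^{s_{l+1}}x_s$$
converges to a point of $X^*$.
\end{enumerate}
\end{theorem}

The exception in 1), when the problem has been solved exactly, is made in the proof in \cite{EDF} rather than in the statement. It is necessary: for $f(x)=c_1(x)=x$ and $y=\la_0=1$ the dual sequence is constant.

\begin{proof}
1) Since $d_{s-1}\le L(x_s,\la_{s-1})$, formulas \eqref{value} and \eqref{update} give
\begin{equation}\label{ascent}
d_s-d_{s-1}\ge(\la_{s-1}-\la_s,c(x_s))=k\sum_{i=1}^m\la_{i,s}c_i(x_s)^2\ge0 .
\end{equation}
If $d_s=d_{s-1}$, then $c(x_s)=0$. In that case $\la_s=\la_{s-1}$, the point $x_s$ is feasible, and $F(x_s)=d_s$. By \eqref{weak}, both $x_s$ and $\la_s$ are optimal.

\smallskip
2) By 1) and \eqref{weak}, $d_s$ tends to a finite limit $\bar d\le F^*$, and $\la_s\in\Lambda_1$ for $s\ge1$. By \eqref{value}, the Cauchy--Schwarz inequality, \eqref{M} and \eqref{ascent},
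$$\big(F(x_s)-d_s\big)^2\le M\sum_{i=1}^m\la_{i,s}c_i(x_s)^2\le\frac Mk\,(d_s-d_{s-1})\to0 .$$
So $F(x_s)\to\bar d$ as well.

Let $\tilde x_N=N^{-1}(x_1+\dots+x_N)$. Concavity of $c_i$, \eqref{update} and the arithmetic--geometric mean inequality give
\begin{equation}\label{amgm}
1+kc_i(\tilde x_N)\ge\frac1N\sum_{s=1}^N\frac{\la_{i,s-1}}{\la_{i,s}}
\ge\Big(\frac{\la_{i,0}}{\la_{i,N}}\Big)^{1/N}\ge\Big(\frac{\la_{i,0}}{M}\Big)^{1/N}\to1 .
\end{equation}
The averages lie in the bounded set $Q$, so they have a limit point $\bar x$, which is feasible by \eqref{amgm}. As $F$ is convex and lower semicontinuous,
\begin{equation}\label{squeeze}
F^*\le F(\bar x)\le\lim_{N\to\infty}\frac1N\sum_{s=1}^NF(x_s)=\bar d\le F^*.
\end{equation}
Hence $\bar d=F^*$ and $\bar x\in X^*$. By \eqref{weak}, $L^*$ is the intersection of the nested nonempty compact sets $\Lambda_s$, $s\ge1$. So it is nonempty, and $\max d=F^*$.

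\smallskip
3) If the iterate $\la_1$ is in $L^*$, then $\partial\Lambda_s=L^*$ for all $s\ge1$. Suppose it is not, and fix $\eps\in(0,1)$. By compactness, a closed set that misses $L^*$ also misses $\Lambda_s$ for all large $s$. In particular, for large $s$ every point of $\partial\Lambda_s$ is within $\eps$ of $L^*$.

For the other direction, note that $u\in\R^m_+$ lies in $L^*$ exactly when equality holds throughout \eqref{weak}, that is, when
\begin{equation}\label{kkt}
\nabla_xL(x^*,u)=0,\qquad (u,c(x^*))=0 .
\end{equation}
These equations are affine in $u$, and $\la_1$ violates them. So the compact set $(1-\eps)L^*+\eps\la_1$ misses $L^*$, and therefore misses $\Lambda_s$ for large $s$. For such $s$ and every $u\in L^*$,
$$d\big((1-\eps)u+\eps\la_1\big)<d_s\le d(u).$$
On the segment $[u,\la_1]\subset\Lambda_1$ the function $d$ is finite, concave and upper semicontinuous, hence continuous. It thus takes the value $d_s$ within distance $\eps\operatorname{diam}\Lambda_1$ of $u$. Since $\eps$ is arbitrary, 3) follows.

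\smallskip
4) Choose $s_l\ge1$ with $\tilde x_{s_l}\to\bar x$ and $s_{l+1}\ge2s_l$. As $\{x_s\}$ is bounded,
\[
\bar x_l=\tilde x_{s_{l+1}}+\frac{s_l(\tilde x_{s_{l+1}}-\tilde x_{s_l})+x_{s_l}}{s_{l+1}-s_l}\to\bar x\in X^*.\qedhere
\]
\end{proof}

\section{Convergence rate of the EPM}

Now let $f,c_i\in C^2$, and let $\la^*$ satisfy $\nabla_xL(x^*,\la^*)=0$ and
$$c_i(x^*)=0<\la_i^*\quad(i\le r),\qquad c_i(x^*)>0=\la_i^*\quad(i>r).$$
Put $a_i=\nabla c_i(x^*)$ and $H=\nabla^2_{xx}L(x^*,\la^*)$. As in \cite{EDF}, assume that $a_1,\dots,a_r$ are linearly independent and that
\begin{equation}\label{soc}
(Hv,v)>0\quad\text{if } v\ne0 \text{ and } (a_i,v)=0\text{ for all } i\le r.
\end{equation}
The next statement is Theorem 7.1 of \cite{EDF} for the fixed center $y$, with the requirement $\la_i\ge\delta$ for $i\le r$ relaxed to $\la_i>0$. Its proof does not use convexity.

\begin{theorem}\label{rate}
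There are $\delta,k_0,C>0$ such that for all $k\ge k_0$ and all $\la\in\R^m_+$ with $\|\la-\la^*\|\le\delta k$ and $\la_i>0$ for $i\le r$:
\begin{enumerate}
\item[1)] there is $\hat x\in Q$ with $\nabla_x\cL(\hat x,\la,k)=0$;
\item[2)] this point and the multipliers $\hat\la_i=\la_i/(1+kc_i(\hat x))$ satisfy
\begin{equation}\label{bound}
\max\{\|\hat x-x^*\|,\|\hat\la-\la^*\|\}\le Ck^{-1}\|\la-\la^*\|,
\end{equation}
so in particular $(\hat x,\hat\la)=(x^*,\la^*)$ when $\la=\la^*$;
\item[3)] $\cL(\cdot,\la,k)$ is strongly convex near $\hat x$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) and 2). Near $(x^*,\la^*,0)\in\R^{n+m+1}$ define the $C^1$ map
$$G(x,u,\eps)=\Big(\nabla_xL(x,u),\ \big(u_ic_i(x)+\eps(u_i-\la_i^*)\big)_{i=1}^m,\ \eps\Big).$$
It satisfies $G(x^*,\la^*,\eps)=(0,0,\eps)$. A vector $(v,w,\eta)$ in the kernel of $G'(x^*,\la^*,0)$ has $\eta=0$ and
$$Hv=\sum_{i=1}^mw_ia_i,\qquad \la_i^*(a_i,v)+c_i(x^*)w_i=0,\quad i=1,\dots,m.$$
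Thus $(a_i,v)=0$ for $i\le r$ and $w_i=0$ for $i>r$, whence $(Hv,v)=0$. Then $v=0$ by \eqref{soc}, and $w=0$ by linear independence.

By the inverse function theorem, $G$ has a local inverse that is Lipschitz, with some constant $C$, on a closed ball of radius $\delta$ about the origin. For small $\delta$ this inverse sends $(0,0,\eps)$ to $(x^*,\la^*,\eps)$ whenever $|\eps|\le\delta$. Below we decrease $\delta$ as needed, keeping $C$ fixed and $k_0=1/\delta$. Define
$$(\hat x,\hat\la,k^{-1})=G^{-1}\big(0,\ k^{-1}(\la-\la^*),\ k^{-1}\big).$$
Comparison with $G^{-1}(0,0,k^{-1})$ gives \eqref{bound}, and the definition of $G$ gives
$$\nabla_xL(\hat x,\hat\la)=0,\qquad \hat\la_i\big(1+kc_i(\hat x)\big)=\la_i,\quad i=1,\dots,m.$$
The right side of \eqref{bound} is at most $C\delta$. So for small $\delta$ we have $f(\hat x)<f(y)$, $\hat\la_i\ge\la_i^*/2$ for $i\le r$, and $c_i(\hat x)>0$ for $i>r$. It follows that $1+kc_i(\hat x)>0$ for every $i$. Hence $\hat x\in Q$ and $\nabla_x\cL(\hat x,\la,k)=\nabla_xL(\hat x,\hat\la)=0$.

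\smallskip
3) Fix $\kappa>0$ such that $H+\kappa\sum_{i\le r}a_ia_i^T$ is positive definite. Such a $\kappa$ exists, as in \cite{D}: otherwise there are unit vectors $v_j$ with $(Hv_j,v_j)+j\sum_{i\le r}(a_i,v_j)^2\le0$, and any limit point of them violates \eqref{soc}. Differentiation gives
$$\nabla^2_{xx}\cL(\hat x,\la,k)=\nabla^2_{xx}L(\hat x,\hat\la)+\sum_{i=1}^m\frac{\hat\la_i}{c_i(\hat x)+k^{-1}}\nabla c_i(\hat x)\nabla c_i(\hat x)^T .$$
All weights in the sum are nonnegative. For $i\le r$ the numerator is at least $\la_i^*/2$ and the denominator is $O(\delta)$, uniformly in $\la$ and $k$. So for small $\delta$ the Hessian dominates
$$\nabla^2_{xx}L(\hat x,\hat\la)+\kappa\sum_{i\le r}\nabla c_i(\hat x)\nabla c_i(\hat x)^T,$$
which is positive definite for small $\delta$ by continuity. The Hessian of $\cL(\cdot,\la,k)$ is continuous on $Q$, so 3) follows.
\end{proof}

In the convex case, 3) makes $\hat x$ the unique minimizer of the EDF, so \eqref{bound} describes an EPM step. Also $L^*=\{\la^*\}$ by \eqref{kkt}, so $\la_s\to\la^*$ by Theorem \ref{main}. Hence for fixed $k>\max\{k_0,C\}$ and any $\la_0\in\R^m_{++}$, the bound \eqref{bound} applies from some step on, and the multipliers converge Q-linearly with ratio at most $C/k$.

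The constants depend on the center, as $\la^*$ does. The wording of \cite[Theorem 7.1]{EDF} could be read as choosing $\delta$ and $k_0$ before $y$, but that reading is false. To see this, minimize
$$f(\xi,\eta)=\xi+\tfrac16\max\{0,\,1-\xi+\eta^2\}^3\quad\text{subject to }\xi\ge0,$$
with $y=(Y,0)$, $Y>1$. All the assumptions hold, with $x^*=0$ and $\la^*=3/(6Y-1)$. Given $\delta>0$ and $k\ge\max\{1,k_0\}$, the multiplier $\la=\delta k$ is admissible for large $Y$. For large $Y$ the EDF is minimized at $(\hat\xi,0)$, where $\hat\xi=(\la Y-1)/(k+\la)>1$, and near this point it does not depend on $\eta$. Its minimizer is therefore not unique, and 3) fails.

\section{Concluding Remarks}

The proof of Theorem \ref{main} reads the update \eqref{update} in two ways. As a difference it gives dual ascent and complementarity, and as a ratio it gives asymptotic feasibility of the averages. The single line \eqref{squeeze} then takes the place of the proximal equivalence \cite[Theorem 5.1]{EDF}, the divergence estimates, and the appeal to strong duality. It also shows that every limit point of the averages $\tilde x_N$ is optimal.

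The same formulas give explicit bounds. By \eqref{update}, the terms $k(\la_s,c(x_s))=\sum_i(\la_{i,s-1}-\la_{i,s})$ telescope. Averaging \eqref{value}, and using $t\ge1+\ln t$ in \eqref{amgm}, we get
$$F(\tilde x_N)\le F^*+\frac1{kN}\sum_{i=1}^m\la_{i,0},\qquad c_i(\tilde x_N)\ge-\frac1{kN}\ln\frac M{\la_{i,0}} .$$
Ergodic rates of this kind are known for Bregman augmented Lagrangian methods \cite{YH}.

\end{document}
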